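\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Ordered subsets without randomness: a deterministic primal dual fixed point method with the accelerated stochastic rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tomographic reconstruction is routinely accelerated by cutting the views into $n$ subsets and visiting them in a fixed, well spread order. For problems with a nonsmooth regularizer, existing rates show such a gain only for randomized algorithms. We prove it for the deterministic orders used in practice. We give a cyclic variance reduced primal dual fixed point method for minimizing $f(x)+g(Bx)$. For parallel-beam and fan-beam CT with the bit-reversal or golden-angle order, it attains the rate of the best accelerated stochastic methods, up to logarithmic factors. The bound holds for every convex $g$, every $B$, all data and every pixel size. We also prove a speed-up of $n/\mathrm{polylog}(n)$ for cyclic Prox-SVRG and, down to the noise level, for the classical proximal ordered subsets method. The proofs replace unbiasedness and variance by one deterministic inequality. It follows from low discrepancy of the view order, and for arbitrary forward operators it holds after a single shuffle.
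\end{abstract}

\section{Introduction.}
Many problems of image reconstruction and statistical learning take the form
\begin{equation}\label{pb}
\min_{x\in\R^d}\ F(x)=f(x)+g(Bx),\qquad f=\frac1n\sum_{k=1}^n f_k .
\end{equation}
Here $f_k$ is a smooth convex misfit on the $k$th subset of the data, $g$ is proper, convex and lower semi-continuous, and $B\in\R^{r\times d}$ is nonzero. Graph-guided logistic regression is one example. Our main example is computerized tomography (CT), where a subset is a group of views and $g(Bx)$ is typically the total variation. Cost is counted in \emph{passes}: one pass applies the forward and adjoint operators of all $n$ subsets once.

The primal dual fixed point method (PDFP) \cite{LV,PDFP} solves \eqref{pb} without evaluating $\Prox_{g\circ B}$, at one pass per iteration. The variance reduced methods SVRG and Prox-SVRG \cite{SVRG,ProxSVRG} make $n$ iterations in $\mathcal O(1)$ passes and keep a constant step size. Zhu and Zhang \cite{ZZ} merged the two into SVRG-PDFP and proved $\mathcal O(1/k)$ and linear rates. They ran it on CT, with the views cut once into blocks, to find out whether working on blocks saves computation. In CT the Lipschitz constant $L$ of one view is comparable to that of the average, so random sampling can gain a factor of order $n$; see \cite{Tang,Guide}. If $f$ is $\mu$-strongly convex and $\kappa=L/\mu$, Prox-SVRG halves the error in $\mathcal O(1+\kappa/n)$ passes, and Katyusha \cite{Katyusha} does so in $\mathcal O(1+\sqrt{\kappa/n})$ passes. All these analyses draw a fresh random subset at every step.

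Practice in tomography is different. Ordered subsets methods \cite{HL,EF} visit the subsets cyclically, in an order that keeps consecutive views far apart, such as the Herman--Meyer order \cite{HM} or the golden-angle order \cite{Koehler}. An initial acceleration by about the number of subsets has been reported for three decades. Adding momentum is faster still, but can be unstable \cite{KRF}.

Theory has not accounted for this gain. Known bounds for cyclic variance reduced methods are no better per pass than those of the full gradient method \cite{PIAG,Huang}. For general finite sums this cannot be avoided, since every deterministic method needs $\Omega(\sqrt\kappa)$ passes \cite{WS}. For the linear Kaczmarz iteration, the effect of the order is studied in \cite{HS,Natterer,OZ,HH} by spectral arguments, which do not survive a nonlinear proximal step. Other results reduce the randomness without removing it. Shamir \cite{Shamir} analyzes SVRG after one shuffle for ridge regression whose condition number is below the sample size. Liu \cite{Liu} allows constant steps for stochastic gradient descent with a new permutation in every pass. Jin, Karmarkar, Sidford and Wang \cite{Reuse} reuse samples across subproblems by solving each to high accuracy and adding fresh noise.

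In this paper we prove that fixed, explicit orders give the whole gain, up to logarithms. For parallel-beam or fan-beam CT in the Herman--Meyer order, our deterministic Algorithm 1 reaches accuracy $\varepsilon$ in
\begin{equation}\label{headline}
\mathcal O\Big(\log n+\frac{D_x\log n}{\sqrt{n\varepsilon}}+\frac{\|B\|D_xD_v\sqrt{\log n}}{n\varepsilon}\Big)
\end{equation}
passes (Theorem \ref{thm:ct}). Here $D_x$ bounds the initial error and $D_v$ is the Lipschitz constant of $g$. The implied constant depends only on the scanner. The corresponding bound for accelerated full batch primal dual methods is $\mathcal O(D_x/\sqrt\varepsilon+\|B\|D_xD_v/\varepsilon)$ \cite{CLO}. To our knowledge, \eqref{headline} is the first rate for a deterministic subset method in nonsmooth regularized tomography that improves on the full batch rate by a power of $n$.

The idea is to give up any independence between the iterates and the order. We ask instead that the order be an accurate quadrature rule for \emph{every} sequence of iterates that has half a derivative in time. We call such an order \emph{balanced}. Low-discrepancy orders are balanced in CT because the X-ray transform gains half a derivative (Theorem \ref{thm:disc}). For any other forward operator, most orders are balanced (Theorem \ref{thm:shuffle}). Proximal gradient iterates have the required time regularity automatically. Primal dual iterates may oscillate, and Algorithm 1 enforces the regularity by damping on all dyadic time scales.

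Section 2 presents the algorithms and Section 3 the convergence results. Section 4 applies them to the models of \cite{ZZ}. All proofs are in the Appendix.

\section{Algorithm.}
Throughout, the subsets are numbered in the order in which they are visited, and $n=2^J$ with $J\ge1$. We write $g^*$ for the conjugate of $g$, $\Prox_g(y)=\arg\min_x\{g(x)+\frac12\|x-y\|^2\}$, and $\|x\|_H^2=\ip{Hx}{x}$. Let $\rho_{\min}$ and $\rho_{\max}$ be the extreme eigenvalues of $BB^T$, and put $\chi=\rho_{\max}-\rho_{\min}\le\|B\|^2$.

\begin{definition}
A \emph{window} is a set $W=\{2^j(l-1)+1,\dots,2^jl\}$ with $0\le j\le J$ and $l\in\mathbb Z$. The preceding window of the same length is $W^-$. For a sequence $(x_i)$, $x_W$ is its mean over $W$.
\end{definition}

One PDFP step from a base point $c$, with gradient estimate $z$ and dual variable $v$, is
\[
v^+=\Prox_{\sigma g^*}\big(v+\sigma B(c-\gamma z-\gamma B^Tv)\big),\qquad x^+=c-\gamma z-\gamma B^Tv^+ .
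\]
In SVRG-PDFP, $c$ is the current iterate $x$, and $z=\nabla f(\tilde x)+\nabla f_k(x)-\nabla f_k(\tilde x)$ for a snapshot $\tilde x$ and a random $k$. If $f_k$ is quadratic with Hessian $H_k$, then $z=\nabla f(\tilde x)+H_k(x-\tilde x)$. For other losses we let $H_k\succeq0$ be a bound on the curvature of $f_k$. We set $H=\frac1n\sum_kH_k$.

Algorithm 1 runs through $k$ cyclically and makes three changes. The base point is a mixture of recent averages on all time scales. The mean error of the curvature term in one epoch is fed back in the next. Finally, the epochs are combined by Nesterov averaging.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 1: accelerated ordered subsets PDFP}\\[-6pt]
\rule{\linewidth}{1pt}
\textbf{Input:} $x_0\in\R^d$, $v_0\in\R^r$, and $0<\tau_1\le\dots\le\tau_T$.\\
Put $\omega=2-1/n$ and $\alpha_0=0$. Define $a_s>0$ by $\alpha_s=\alpha_{s-1}+a_s$ and $a_s^2=\tau_s\alpha_s$. Put
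\[
t_s=a_s/\alpha_s,\qquad \gamma_s=a_s/(n\omega),\qquad 1/\sigma_s=\gamma_s\rho_{\min}+\chi\gamma_T^2/\gamma_s .
\]
Put $x_i=x_0$ for $i<0$, $\bar x_0=\tilde x_0=x_0$, $\tilde v_0=v_0$, $e_0=0$.\\
\textbf{for} $s=1,\dots,T$ \textbf{do}\\
\hspace*{1.5em} $y_s=(1-t_s)\tilde x_{s-1}+t_s\bar x_{s-1}$\\
\hspace*{1.5em} \textbf{for} $k=1,\dots,n$, with $i=(s-1)n+k$, \textbf{do}\\
\hspace*{3em} $c_i=\omega^{-1}\sum_{W\ni i}|W|^{-1}x_{W^-}$ \quad (sum over the $J+1$ windows containing $i$)\\
\hspace*{3em} $w_i=H_k(x_{i-1}-\bar x_{s-1})$, \quad $z_i=\nabla f(y_s)+2t_sw_i-e_{s-1}/a_s$\\
\hspace*{3em} $v_i=\Prox_{\sigma_sg^*}\big(v_{i-1}+\sigma_sB(c_i-\gamma_sz_i-\gamma_sB^Tv_{i-1})\big)$\\
\hspace*{3em} $x_i=c_i-\gamma_sz_i-\gamma_sB^Tv_i$\\
\hspace*{1.5em} \textbf{end for}\\
\hspace*{1.5em} Let $\bar x_s,\bar v_s,\bar w_s$ be the means of $x_i,v_i,w_i$ over this epoch.\\
\hspace*{1.5em} $e_s=2\tau_s\big(\bar w_s-H(\bar x_s-\bar x_{s-1})\big)$\\
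\hspace*{1.5em} $(\tilde x_s,\tilde v_s)=(1-t_s)(\tilde x_{s-1},\tilde v_{s-1})+t_s(\bar x_s,\bar v_s)$\\
\textbf{end for}\\
\textbf{Output:} $(\tilde x_T,\tilde v_T)$.
}}
\end{center}

An epoch costs at most three passes. An inner step uses one $\Prox_{g^*}$ and one new product with each of $B$ and $B^T$. The mean at scale $2^j$ changes once in $2^j$ steps, so $c_i$ costs $\mathcal O(d)$ operations per step on average and $\mathcal O(d\log n)$ memory.

When the proximal map of $\psi=g\circ B$ is available, we also analyze two standard methods with no change other than the fixed order.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 2: one epoch of cyclic Prox-SVRG or of classical ordered subsets}\\[-6pt]
\rule{\linewidth}{1pt}
\textbf{Input:} $x_0\in\operatorname{dom}\psi$, $\gamma>0$.\\
\textbf{for} $k=1,\dots,n$ \textbf{do}\\
\hspace*{1.5em} Option VR: $z_k=\nabla f(x_0)+\nabla f_k(x_{k-1})-\nabla f_k(x_0)$.\quad Option OS: $z_k=\nabla f_k(x_{k-1})$.\\
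\hspace*{1.5em} $x_k=\Prox_{\gamma\psi}(x_{k-1}-\gamma z_k)$\\
\textbf{end for}\\
\textbf{Output:} $\bar x=\frac1n\sum_{k=1}^nx_k$.
}}
\end{center}

\begin{remark}
Several ingredients of Algorithm 1 have precedents. Quadratic surrogates are standard in tomography \cite{EF}. The outer averaging follows \cite{CLO,Katyusha}, and an accelerated full batch PDFP is given in \cite{APAPC}. The warm-up used below is in the spirit of \cite{Varag}. Error feedback is used for gradient compression in \cite{Seide}, and anchors with geometric weights appear in \cite{SGD3} for another purpose.
\end{remark}

\section{Convergence Analysis.}
Let $D_f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$ and $\mathcal L(x,v)=f(x)+\ip{Bx}{v}-g^*(v)$.

\begin{assumption}\label{as:f}
For some $q\in[0,1]$ and all $x,y$,
\[
\tfrac q2\|x-y\|_H^2\le D_f(x,y)\le\tfrac12\|x-y\|_H^2 .
\]
\end{assumption}
Least squares has $q=1$. The value $q=0$ is allowed.

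A \emph{path} is a sequence $u=(u_1,\dots,u_n)$ in $\R^d$, and $\bar u$ is its mean. Put
\[
\Var_W(u)=\frac1{|W|}\sum_{k\in W}\|u_k-u_W\|^2,\qquad
\|u\|_*^2=\|\bar u\|^2+\sum_{W\subset\{1,\dots,n\}}\Var_W(u),
\]
where the sum is over windows. This is a dyadic version of the Sobolev norm of order $1/2$ in time. The constant path $w$ has $\|w\|_*^2=\|w\|^2$, not $n\|w\|^2$. The factor $n$ in our rates comes from this.

\begin{definition}
Let $0<\delta\le1$ and $M>0$. The order is \emph{$(\delta,M)$-balanced} if $\|H_k\|\le\delta^2M$ for all $k$ and, for every path $u$,
\begin{equation}\label{bal}
\Err(u):=\Big|\sum_{k=1}^n\ip{(H_k-H)u_k}{u_k}\Big|\le\delta\tn{u}^2,\qquad
\tn{u}^2:=\sum_{k=1}^n\|u_k\|_H^2+M\|u\|_*^2 .
\end{equation}
\end{definition}

The number $M$ takes the place of the variance constant of the stochastic theory. It depends only on $H_1,\dots,H_n$, and not on $g$, $B$ or the measurements. We give two sufficient conditions.

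For the first, let $\A_\theta:\R^d\to Y$ be the forward operator of the view $\theta\in\R/\mathbb Z$, with values in a Hilbert space $Y$. Let $\Lambda\succeq I$ be self-adjoint on $Y$, and let $P$ be an orthogonal projector on $Y$. In CT, $\Lambda$ measures frequency along the detector and $P$ averages over detector bins.

\begin{assumption}\label{as:A}
There are $L>0$, $C\ge1$ and $h\ge0$ such that $\|y-Py\|\le h\|\Lambda y\|$ on the domain of $\Lambda$ and, for every $x$, the map $\theta\mapsto\A_\theta x$ is continuous and satisfies
\begin{align}
\int\big(\|\Lambda^{1/2}\A_\theta x\|^2+\|\Lambda^{-1/2}\partial_\theta\A_\theta x\|^2\big)\,d\theta&\le L\|x\|^2,\label{A1}\\
\int\|\Lambda^{-1}\partial_\theta\A_\theta x\|^2\,d\theta&\le C^2\int\|\A_\theta x\|^2\,d\theta .\label{A2}
\end{align}
Derivatives are understood in the weak sense.
\end{assumption}

Describe the $k$th subset by a finitely supported probability measure $\mu_k$ on $\R/\mathbb Z$, and put
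\begin{equation}\label{disc}
H_k=\int\A_\theta^*P\A_\theta\,d\mu_k(\theta),\qquad
\Delta=\max_{W\subset\{1,\dots,n\}}\ \sup_{\text{arcs }I}\Big|\sum_{k\in W}\mu_k(I)-|W|\,|I|\Big| .
\end{equation}
The maximum is over windows. We call $\Delta$ the \emph{discrepancy} of the order.

\begin{theorem}\label{thm:disc}
Under Assumption \ref{as:A}, for every $0<\delta\le1$ the order is $(\delta,M)$-balanced with
\[
M=c\,\delta^{-3}L\big(1+J(C\Delta+nh)\big),
\]
where $c$ is an absolute constant.
\end{theorem}

\begin{theorem}\label{thm:shuffle}
Let $0\preceq K_i\preceq L_{\max}I$ be $d\times d$ matrices, $1\le i\le nb$. Permute them uniformly at random once, and let $H_k$ be the mean of the $k$th group of $b$. For $0<\delta\le1$ and $0<p<1$, with probability at least $1-p$ the order is $(\delta,M)$-balanced with
\[
M=c\,\delta^{-3}\Big(\|H\|+\frac{JL_{\max}}b\log\frac{2nd}p\Big),
\]
where $c$ is an absolute constant.
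\end{theorem}

\subsection{Convergence of Algorithm 1}
\begin{theorem}\label{thm:1}
Suppose that Assumption \ref{as:f} holds and the order is $(\frac1{11},M)$-balanced. Let $\tau_T\le n/M$, and let $(1-\frac q2)\tau_s\le\tau_{s-1}\le\tau_s$ for $2\le s\le T$. Then $\alpha_T\ge\frac14(\sum_s\sqrt{\tau_s})^2$ and, for all $x\in\R^d$ and $v\in\operatorname{dom}g^*$,
\begin{equation}\label{main}
\mathcal L(\tilde x_T,v)-\mathcal L(x,\tilde v_T)\le
\frac{2\tau_1\|x_0-x\|_H^2+(J+1)\|x_0-x\|^2}{2\alpha_T}+\frac{\tau_T\chi}{2n^2}\|v_0-v\|^2 .
\end{equation}
In particular, if $\tau_s=\tau$ for all $s$, the right side is at most
\begin{equation}\label{const}
\frac{4\|x_0-x\|_H^2}{T^2}+\frac{2(J+1)\|x_0-x\|^2}{\tau T^2}+\frac{\tau\chi}{2n^2}\|v_0-v\|^2 .
\end{equation}
\end{theorem}

Let $(x^*,v^*)$ be a saddle point of $\mathcal L$. As in \cite{ZZ}, put $R(x,v)=\mathcal L(x,v^*)-\mathcal L(x^*,v)$.

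\begin{corollary}\label{cor}
Suppose that Assumption \ref{as:f} holds with $q>0$ and the order is $(\frac1{11},M)$-balanced. With the parameters given in the proof, the following hold.
\begin{enumerate}
\item[(a)] If $\|x_0-x^*\|\le D_x$ and $\|v_0-v\|\le D_v$ on $\operatorname{dom}g^*$, then $F(\tilde x_T)-F(x^*)\le\varepsilon$ for
\[
T=\mathcal O\Big(\frac Jq+D_x\sqrt{\frac{JM}{n\varepsilon}}+\frac{\sqrt{J\chi}\,D_xD_v}{n\varepsilon}\Big).
\]
\item[(b)] If $f$ is $\mu$-strongly convex and $g^*$ is $\mu_{g^*}$-strongly convex, then $R(\tilde x_T,\tilde v_T)\le\frac12R(x_0,v_0)$ for
\[
T=\mathcal O\Big(\frac1{\sqrt q}+\sqrt{\frac{JM}{n\mu}}+\frac1n\sqrt{\frac{J\chi}{\mu\mu_{g^*}}}\Big).
\]
Restarting from the output therefore gives linear convergence.
\end{enumerate}
If $BB^T=I$, the hypotheses on $g^*$ and the last term in each bound can be dropped.
\end{corollary}

\begin{remark}[Comparison with lower bounds]
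Let $q=1$ and $M=L\,\mathrm{polylog}(n)$. Up to logarithms, part (a) uses $n+D_x\sqrt{nL/\varepsilon}+\|B\|D_xD_v/\varepsilon$ inner steps. The first two terms are the optimal \emph{randomized} complexity of general finite sums, whose deterministic complexity is of order $nD_x\sqrt{L/\varepsilon}$ \cite{WS}. The last is the optimal number of products with a general $B$ \cite{OX}. We do not claim a lower bound for the X-ray transform itself.
\end{remark}

\subsection{Convergence of Algorithm 2}
\begin{theorem}\label{thm:2}
Let $f_k(x)=\frac12\|A_kx-y_k\|^2$ and $H_k=A_k^TA_k$, and let $\psi$ be any proper convex lower semi-continuous function. Suppose that the order is $(\frac1{500J},M)$-balanced and $\gamma\le1/M$. Put
\[
F_{\gamma n}(x_0)=\min_x\Big\{F(x)+\frac{\|x-x_0\|^2}{2\gamma n}\Big\}.
\]
\begin{enumerate}
\item[(a)] With Option VR, $F(\bar x)\le\frac12F(x_0)+\frac12F_{\gamma n}(x_0)$. If $F-\min F\ge\frac\mu2\operatorname{dist}^2(\cdot,\arg\min F)$, then
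\[
F(\bar x)-\min F\le\big(1-\tfrac18\min\{2,\gamma n\mu\}\big)\big(F(x_0)-\min F\big).
\]
\item[(b)] With Option OS and $\psi\ge0$, $F(\bar x)\le12F_{\gamma n}(x_0)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Connection to ordered subsets practice]
The standard guarantee for $n$ \emph{full} proximal gradient steps of size $\gamma$ is $F\le F_{\gamma n}(x_0)$. By (a), one cyclic epoch secures half of that decrease. Part (b) says that one ordered subsets pass does the work of $n$ such steps until the objective is within a constant factor of its minimum. This is the behavior reported since \cite{HL}.
\end{remark}

Table \ref{tab} compares the results for CT, using the value of $M$ from Section 4.

\begin{table}[ht]
\centering
\caption{Order of the number of passes per halving of the error, for least squares CT with $\mu$-strongly convex $f$, $\kappa=L/\mu$ and $B=I$. The last column shows whether the method extends to general $B$ without $\Prox_{g\circ B}$.}\label{tab}
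\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Passes & Deterministic & Splits $B$\\
\hline
Accelerated full batch \cite{APAPC} & $\sqrt\kappa$ & $\checkmark$ & $\checkmark$\\
Cyclic, any order \cite{PIAG,Huang} & $\kappa$ & $\checkmark$ & $-$\\
SVRG-PDFP \cite{ZZ} & $1+\kappa/n$ & $-$ & $\checkmark$\\
Katyusha \cite{Katyusha} & $1+\sqrt{\kappa/n}$ & $-$ & $-$\\
\hline
Algorithm 2 (VR), Herman--Meyer order & $1+(\kappa/n)\log^4n$ & $\checkmark$ & $-$\\
Algorithm 1, Herman--Meyer order & $1+\sqrt{\kappa/n}\,\log n$ & $\checkmark$ & $\checkmark$\\
\hline
\end{tabular}
\end{table}

\section{Applications.}
\subsection{Graph-guided logistic regression.}
Take $N=nb$ samples $\xi_i\in\R^d$ with labels $l_i=\pm1$, and
\[
f(x)=\frac1N\sum_{i=1}^N\log\big(1+e^{-l_i\xi_i^Tx}\big)+\nu_1\|x\|^2,\qquad g=\nu_2\|\cdot\|_1 .
\]
Assumption \ref{as:f} holds with $q=0$ and $H$ the mean of $K_i=\frac14\xi_i\xi_i^T+2\nu_1I$. By Theorem \ref{thm:shuffle}, with high probability one shuffle gives \eqref{const} for all labels, graphs, weights $\nu_2$ and horizons $T$ at once. The Euclidean distance to the solution enters with the factor $1/\tau$, which can be as small as $M/n$. The term $\|x_0-x^*\|_H^2$, essentially the mean squared change of the margins, is not reduced.

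\subsection{Computerized tomography reconstruction.}
\subsubsection{2D case.}
Let the images form any $d$-dimensional subspace of $L^2$ on the unit disc, identified isometrically with $\R^d$. Let $\mathcal Rx(\varphi,p)$ be the integral of $x$ over the line $z_1\cos\varphi+z_2\sin\varphi=p$. A view is
\[
\A_\theta x(t)=w(\theta,t)\,\mathcal Rx(\varphi,p),\qquad
(\varphi,p)=\begin{cases}(2\pi\theta,\ t)&\text{parallel beam},\\ (2\pi\theta+t,\ r_0\sin t),\ |t|<\pi/2&\text{fan beam}.\end{cases}
\]
Here $r_0>1$ is the source radius and $w$ is a smooth positive weight. We call this choice of geometry and weight the \emph{scanner}. Views are extended by zero to $t\in\R$. Let $Y=L^2(\R)$ and $\Lambda=(1-\partial_t^2)^{1/2}$, and let $P$ average over bins of width $h$. For arbitrary data $y_\theta\in Y$, put
\[
f_k(x)=\frac12\int\|P\A_\theta x-y_\theta\|^2\,d\mu_k(\theta).
\]
We consider two orders, each with $\mu_k$ uniform on $b$ views.
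\begin{itemize}
\item \emph{Herman--Meyer order}, which for $n=2^J$ is bit reversal. Subset $k$ consists of the views $(\mathrm{rev}(k-1)+ln)/(nb)$, $0\le l<b$, where $\mathrm{rev}$ reverses $J$ binary digits.
\item \emph{Golden-angle order.} Subset $k$ consists of the views $i(\sqrt5-1)/2 \bmod 1$, $(k-1)b<i\le kb$.
\end{itemize}

\begin{theorem}\label{thm:ct}
Assumption \ref{as:A} holds with $L$ and $C$ depending only on the scanner. If $nh\le1$, the Herman--Meyer order is $(\delta,M)$-balanced with $M=\mathcal O(\delta^{-3}\log n)$, and the golden-angle order with $M=\mathcal O(\delta^{-3}\log^2n)$. The implied constants depend only on the scanner.

In particular, with the Herman--Meyer order and a $D_v$-Lipschitz $g$, Algorithm 1 with $v_0=0$ reaches accuracy $\varepsilon$ within the number of passes in \eqref{headline}. For the same order, Theorem \ref{thm:2} holds with $\gamma$ of order $1/\log^4n$.
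\end{theorem}

The condition $nh\le1$ says, up to a constant, that there are no more subsets than detector bins.

\begin{remark}[Other data terms]
The squared residual in each bin may be replaced by any loss whose second derivative lies in $[q,1]$. The loss may vary arbitrarily from bin to bin, as with data-dependent statistical weights. Assumption \ref{as:f} then holds with the same $H_k$. For $q>0$ only the first term of \eqref{headline} changes, to $q^{-1}\log n$. A ridge term is also allowed: replacing $H_k$ by $H_k+\mu I$ preserves balance, with $M+\mu/\delta^2$ in place of $M$.
\end{remark}

\subsubsection{3D case.}
Assumption \ref{as:A} is preserved by direct sums with the same constants. Theorem \ref{thm:ct} therefore holds for a stack of slices, even when $g\circ B$ couples the slices. We have not verified the assumption for cone-beam geometry. There Theorem \ref{thm:shuffle} applies: one order, drawn once for the discretized scanner, works with high probability for all data and all regularizers.

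\section{Discussions and Conclusion.}
For parallel-beam and fan-beam tomography, the gain of stochastic variance reduction does not require randomness. The customary fixed orders give it, up to logarithms, with any convex linearly composite regularizer. They do so together with momentum and without subproblem solves.

The results concern the dependence on $n$. Our absolute constants are large, so the step sizes in the theorems are not practical recommendations, and we report no numerical experiments. We leave two questions open. The first is whether the explicit orders are balanced in cone-beam geometry. The second is whether cyclic SVRG-PDFP with a general $B$ achieves the speed-up without the averaged base point.

\appendix
\section*{Appendix.}
\setcounter{section}{1}\setcounter{theorem}{0}\setcounter{equation}{0}
For $0\le j\le J$, let $E_ju$ be the path equal to $u_W$ on each window $W$ of length $2^j$. Thus $E_0u=u$. Put $E_{J+1}u=0$.

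\begin{lemma}\label{lem:path}
For every path $u$, window $W\subset\{1,\dots,n\}$ and vector $w$:
\begin{enumerate}
\item[(a)] $\|E_ju\|_*\le\|u\|_*$;
\item[(b)] $\sum_{j=0}^J\sum_{|W|=2^j}\|(E_ju-E_{j+1}u)_W\|^2\le2\|u\|_*^2$;
\item[(c)] $\|u_k\|^2\le(J+1)\|u\|_*^2$;
\item[(d)] $\|1_Ww\|_*\le\|w\|$. Hence \eqref{bal} implies $\sum_{k\in W}H_k\preceq(1+\delta)|W|H+\delta MI$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Jensen's inequality. If $W$ is one half of the window $W'$, then $\|u_W-u_{W'}\|^2\le\Var_{W'}(u)$. This gives (b). It also gives (c), by Cauchy--Schwarz applied to $u_k=\sum_{j=0}^J(E_ju-E_{j+1}u)_k$. For (d), let $n=2^m|W|$. Only the $m$ windows strictly containing $W$ have nonzero variance, so
\[
\|1_Ww\|_*^2=\Big(4^{-m}+\sum_{l=1}^m2^{-l}(1-2^{-l})\Big)\|w\|^2\le\|w\|^2 .\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:disc}:}
\begin{proof}
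Let $\nu=(\nu_k)$ be any sequence of probability measures of discrepancy at most $\Delta$. For $Y$-valued functions $\Phi_k(\theta)$ put $\|\Phi\|_\nu^2=\sum_k\int\|\Phi_k\|^2d\nu_k$. Write $\|\Phi\|_0$ when every $\nu_k$ is Lebesgue measure.

Integration by parts gives Koksma's inequality $|\sum_{k\in W}\int\phi\,d\nu_k-|W|\int\phi\,d\theta|\le\Delta\int|\phi'|\,d\theta$. If $\Pi$ is the spectral projector of $\Lambda$ for a bounded interval, it yields
\begin{equation}\label{koksma}
\Big|\sum_{k\in W}\int\|\Pi\A_\theta w\|^2d\nu_k-|W|\int\|\Pi\A_\theta w\|^2d\theta\Big|
\le2\Delta\int|\ip{\Pi\A_\theta w}{\Pi\partial_\theta\A_\theta w}|\,d\theta .
\end{equation}
Insert $\Lambda^{1/2}$ and $\Lambda^{-1/2}$ in the inner product. By \eqref{A1}, the right side is at most $\Delta L\|w\|^2$. By monotone convergence and \eqref{A1} again, the projector $\Pi$ for $(m,\infty)$ satisfies
\begin{equation}\label{high}
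\sum_{k\in W}\int\|\Pi\A_\theta w\|^2d\nu_k\le\big(|W|/m+\Delta\big)L\|w\|^2 .
\end{equation}
The same argument with $\Pi=I$ and a single measure, whose discrepancy is at most $1$, gives $\|H_k\|\le2L$. So $\|H_k\|\le\delta^2M$ once $c\ge2$.

Put $K=C\Delta+nh$, $\eta=\delta/64$, $m_j=2^j\eta/K$ for $0\le j\le J$, and $m_{-1}=0$. Let $\Pi_j$ and $\Pi_{>j}$ be the spectral projectors for $(m_{j-1},m_j]$ and $(m_j,\infty)$. In the $j$th frequency band we freeze the path on windows of length $2^j$. That is, we write $\A_\theta u_k=\Phi_k(\theta)+\Psi_k(\theta)$ with
\[
\Phi_k=\sum_{j=0}^J\Pi_j\A_\theta(E_ju)_k,\qquad
\Psi_k=\sum_{j=0}^J\Pi_{>j}\A_\theta(E_ju-E_{j+1}u)_k .
\]
The identity is checked by applying each of $\Pi_0,\dots,\Pi_J,\Pi_{>J}$. Put $Z=\|\A u\|_0$.

By Cauchy--Schwarz in $j$, \eqref{high} and Lemma \ref{lem:path}(b),
\[
\|\Psi\|_\nu^2\le2(J+1)(K/\eta+\Delta)L\|u\|_*^2\le\beta^2,\qquad \beta^2:=4(J+1)KL\|u\|_*^2/\eta .
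\]
In particular $|\|\Phi\|_0-Z|\le\beta$. Orthogonality of the bands and Jensen's inequality give $\|\Phi\|_0\le Z$.

Next apply \eqref{koksma} to $\Pi_j$ and $u_W$ on each window of length $2^j$. Since $\Delta m_j\le2^j\eta/C$,
\begin{align*}
\big|\|\Phi\|_\nu^2-\|\Phi\|_0^2\big|
&\le\frac{2\eta}C\sum_{j}\sum_{|W|=2^j}|W|\int\|\Pi_j\A_\theta u_W\|\,\|\Pi_j\Lambda^{-1}\partial_\theta\A_\theta u_W\|\,d\theta\\
&\le\frac{2\eta}C\|\Phi\|_0\Big(\sum_k\int\|\Lambda^{-1}\partial_\theta\A_\theta u_k\|^2d\theta\Big)^{1/2}\le2\eta\|\Phi\|_0Z .
\end{align*}
The second line uses Cauchy--Schwarz, Jensen's inequality in each band, and \eqref{A2}. Hence $|\|\Phi\|_\nu-\|\Phi\|_0|\le2\eta Z$. Since $hm_J\le\eta$, we also have $\|\Phi-P\Phi\|_\nu\le\eta\|\Phi\|_\nu\le2\eta Z$. Together these bounds give
\begin{equation}\label{mz}
\big|\|P\A u\|_\nu-Z\big|\le4\eta Z+2\beta .
\end{equation}

Use \eqref{mz} with $\nu_k=\mu_k$, and with $\nu_k=\frac1n\sum_l\mu_l$ for all $k$. The second sequence also has discrepancy at most $\Delta$. The two values of $\|P\A u\|_\nu$ are $X=(\sum_k\|u_k\|_{H_k}^2)^{1/2}$ and $X'=(\sum_k\|u_k\|_H^2)^{1/2}$. We get $Z\le2X'+4\beta$, and then $|X-X'|\le8\eta Z+4\beta\le16\eta X'+8\beta$. Therefore
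\[
\Err(u)=|X^2-X'^2|\le\frac\delta2X'^2+\frac3\delta|X-X'|^2\le\delta X'^2+\frac{384}\delta\beta^2 .
\]
This is \eqref{bal} for any $M\ge10^5(J+1)KL/\delta^3$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:shuffle}:}
\begin{proof}
We use \cite[Corollary 10.3]{Mackey}. Let $(X_{li})_{l,i=1}^N$ be symmetric $D\times D$ matrices with $\sum_{l,i}X_{li}=0$ and $\|X_{li}\|\le\varrho$, and put $\varsigma^2=\frac1N\|\sum_{l,i}X_{li}^2\|$. For a uniform permutation $\pi$ and $t\ge0$,
\[
\mathbb P\Big\{\lambda_{\max}\Big(\sum_lX_{l\pi(l)}\Big)\ge t\Big\}\le D\exp\Big(\frac{-t^2}{12\varsigma^2+4\sqrt2\,\varrho t}\Big).
\]
Let $N=nb$ and $M_0=18(J+1)L_{\max}\log(2nd/p)/(b\delta^2)$. Give the space of paths, of dimension $nd$, the Hilbert norm $\tn\cdot$ with $M=M_0$. Let $Z_{li}$ be the self-adjoint operator of the quadratic form $u\mapsto b^{-1}\ip{K_iu_k}{u_k}$, where $k=\lceil l/b\rceil$. By Lemma \ref{lem:path}(c), $0\preceq Z_{li}\preceq\varrho I$ with $\varrho=(J+1)L_{\max}/(bM_0)$.

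Put $\bar Z_l=\frac1N\sum_iZ_{li}$ and $X_{li}=Z_{li}-\bar Z_l$, so that $\|X_{li}\|\le\varrho$. The operator $\sum_l\bar Z_l$ represents $\sum_k\|u_k\|_H^2$, so it is at most $I$. Hence
\[
\frac1N\sum_{l,i}X_{li}^2\preceq\frac1N\sum_{l,i}Z_{li}^2\preceq\varrho I .
\]
Applying the inequality to $\pm X_{li}$ shows that $\|\sum_lX_{l\pi(l)}\|\le\delta$ except with probability $2nd\,e^{-\delta^2/(18\varrho)}=p$. This is \eqref{bal} with $M_0$. Lemma \ref{lem:path}(d) then gives $\|H_k\|\le2\|H\|+\delta M_0$. So the order is balanced for any $M\ge(2\|H\|+\delta M_0)/\delta^2$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:1}:}
\begin{proof}
We have $\sqrt{\alpha_s}-\sqrt{\alpha_{s-1}}\ge a_s/(2\sqrt{\alpha_s})=\sqrt{\tau_s}/2$. This proves the bound on $\alpha_T$, and shows that \eqref{main} implies \eqref{const}.

Fix $x$ and $v$. Sums over $i$ run from $1$ to $nT$, with $i=(s-1)n+k$. Put
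\[
u^s_k=x_{(s-1)n+k}-\bar x_{s-1}\quad(0\le k\le n),\qquad \Omega_s=\sum_{k=1}^n\|u_k^s-u_{k-1}^s\|^2,
\]
and let $u^s$ be the path $(u^s_1,\dots,u^s_n)$. Put $\bar x_{T+1}=x$, $\tau_{T+1}=\tau_T$ and $\Omega_{T+1}=0$, and let $u^{T+1}$ be the constant path $x-\bar x_T$. Then $\bar u^s=\bar x_s-\bar x_{s-1}$ for $1\le s\le T+1$. With $\xi_k^s=H_ku_{k-1}^s-Hu_k^s$, the algorithm reads
\begin{equation}\label{split}
a_sz_i=\big(a_s\nabla f(y_s)+2\tau_sHu_k^s\big)+\big(2\tau_s\xi_k^s-e_{s-1}\big),\qquad e_s=\frac{2\tau_s}n\sum_k\xi_k^s .
\end{equation}

\emph{Step 1: the primal update.} We have $\frac{a_s}n(z_i+B^Tv_i)=-\sum_{W\ni i}|W|^{-1}(x_i-x_{W^-})$. For each window,
\[
\frac1{|W|}\sum_{i\in W}\ip{x_i-x_{W^-}}{x_i-x}
=\Var_W+\tfrac12\|x_W-x_{W^-}\|^2+\tfrac12\|x_W-x\|^2-\tfrac12\|x_{W^-}-x\|^2,
\]
where $\Var_W$ is the variance of the iterates on $W$. The last two terms telescope at each of the $J+1$ lengths. Keep half of each variance, the increments at lengths $1$ and $n$, and the final distance at length $n$. This gives
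\begin{equation}\label{s1}
\sum_i\frac{a_s}n\ip{z_i+B^Tv_i}{x_i-x}\le\frac{J+1}2\|x_0-x\|^2-\frac12\sum_{s=1}^{T+1}\big(\|u^s\|_*^2+\Omega_s\big).
\end{equation}

\emph{Step 2: the dual update.} Optimality in the proximal step says that
\[
Bx_i+(\sigma_s^{-1}I-\gamma_sBB^T)(v_{i-1}-v_i)\in\partial g^*(v_i).
\]
Put
\[
G_s=\frac{a_s}n(\sigma_s^{-1}I-\gamma_sBB^T)=\omega\big(\chi\gamma_T^2I-\gamma_s^2(BB^T-\rho_{\min}I)\big).
\]
Since $a_s$ is nondecreasing, $0\preceq G_T\preceq\dots\preceq G_1\preceq n^{-2}\tau_T\alpha_T\chi I$. The subgradient inequality gives
\[
\frac{a_s}n\big(g^*(v_i)-g^*(v)-\ip{Bx_i}{v_i-v}\big)\le\tfrac12\|v_{i-1}-v\|_{G_s}^2-\tfrac12\|v_i-v\|_{G_s}^2 .
\]
Summing over $i$,
\begin{equation}\label{s2}
\sum_i\frac{a_s}n\big(g^*(v_i)-g^*(v)-\ip{Bx_i}{v_i-v}\big)\le\frac{\tau_T\alpha_T\chi}{2n^2}\|v_0-v\|^2 .
\end{equation}

\emph{Step 3: the first bracket of \eqref{split}.} Put $\varrho_s=\|\bar x_s-x\|_H^2$. From $a_s\bar x_s=\alpha_s\tilde x_s-\alpha_{s-1}\tilde x_{s-1}$,
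\begin{align*}
a_s\ip{\nabla f(y_s)}{\bar x_s-x}={}&\alpha_sf(\tilde x_s)-\alpha_{s-1}f(\tilde x_{s-1})-a_sf(x)\\
&-\alpha_sD_f(\tilde x_s,y_s)+\alpha_{s-1}D_f(\tilde x_{s-1},y_s)+a_sD_f(x,y_s).
\end{align*}
Since $\tilde x_s-y_s=t_s\bar u^s$ and $\alpha_st_s^2=\tau_s$, we have $\alpha_sD_f(\tilde x_s,y_s)\le\frac{\tau_s}2\|\bar u^s\|_H^2$. By Assumption \ref{as:f} and convexity of $\|\cdot\|_H^2$, the last two terms add up to at least
\[
\frac{q\alpha_s}2\|(1-t_s)\tilde x_{s-1}+t_sx-y_s\|_H^2=\frac{q\tau_s}2\varrho_{s-1}.
\]
Moreover,
\[
\frac{2\tau_s}n\sum_k\ip{Hu_k^s}{x_i-x}=\frac{2\tau_s}n\sum_k\|u_k^s-\bar u^s\|_H^2+\tau_s\big(\|\bar u^s\|_H^2+\varrho_s-\varrho_{s-1}\big).
\]
Add these relations and sum over $s$. The terms $\tau_s\varrho_s-(1-\frac q2)\tau_s\varrho_{s-1}$ sum to at least $\tau_T\varrho_T-\tau_1\varrho_0$. Therefore
\begin{equation}\label{s3}
\sum_i\frac1n\ip{a_s\nabla f(y_s)+2\tau_sHu_k^s}{x_i-x}\ge\alpha_T\big(f(\tilde x_T)-f(x)\big)-\tau_1\varrho_0+\sum_{s=1}^{T+1}\frac{\tau_s}{2n}\sum_k\|u_k^s\|_H^2 .
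\end{equation}

\emph{Step 4: the second bracket of \eqref{split}.} Shift the index in the terms with $e_{s-1}$. Using $e_0=0$ and $\bar x_{T+1}=x$,
\[
\mathcal E:=\sum_i\frac1n\ip{2\tau_s\xi_k^s-e_{s-1}}{x_i-x}=\sum_{s=1}^T\frac{2\tau_s}n\sum_k\ip{\xi_k^s}{\zeta_k^s},
\]
where $\zeta_k^s=x_i-\bar x_{s+1}=(u_k^s-\bar u^s)-\bar u^{s+1}$. Put $\Theta_s^2=\tn{u^s}^2+M\Omega_s$. Constant paths and paths of mean zero are orthogonal for $\tn\cdot$, so $\tn{\zeta^s}^2\le\Theta_s^2+\Theta_{s+1}^2$.

Write $\xi_k^s=(H_k-H)u_k^s+H_k(u_{k-1}^s-u_k^s)$. The form in \eqref{bal} is symmetric, so its bilinear version also has norm at most $\delta$. For the second summand use $\|H_k\|\le\delta^2M$ and $\sum_k\|\zeta_k^s\|_{H_k}^2\le2\tn{\zeta^s}^2$. Then
\[
\Big|\sum_k\ip{\xi_k^s}{\zeta_k^s}\Big|\le\delta\big(\tn{u^s}+\sqrt{2M\Omega_s}\big)\tn{\zeta^s}
\le\sqrt3\,\delta\,\Theta_s\tn{\zeta^s}\le\sqrt3\,\delta\big(\Theta_s^2+\tfrac12\Theta_{s+1}^2\big).
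\]
Since $\tau_s\le\tau_{s+1}\le n/M$ and $3\sqrt3\,\delta<\frac12$,
\begin{equation}\label{s4}
|\mathcal E|\le\sum_{s=1}^{T+1}\frac{\tau_s}{2n}\Theta_s^2\le\sum_{s=1}^{T+1}\Big(\frac{\tau_s}{2n}\sum_k\|u_k^s\|_H^2+\frac12\|u^s\|_*^2+\frac12\Omega_s\Big).
\end{equation}

\emph{Step 5: conclusion.} Add \eqref{s1} and \eqref{s2}, and insert \eqref{split}, \eqref{s3} and \eqref{s4}. All terms containing $u^s$ or $\Omega_s$ cancel. So
\[
\alpha_T\big(f(\tilde x_T)-f(x)\big)+\sum_i\frac{a_s}n\big(\ip{Bx_i}{v}-g^*(v)-\ip{Bx}{v_i}+g^*(v_i)\big)
\]
is at most $\alpha_T$ times the right side of \eqref{main}. The output is the mean of $(x_i,v_i)$ with weights $a_s/(n\alpha_T)$. Convexity of $g^*$ now gives \eqref{main}.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor}:}
\begin{proof}
(a) Take
\[
\tau=\min\Big\{\frac nM,\frac{\varepsilon n^2}{\chi D_v^2}\Big\},\quad T_0=\Big\lceil\frac2q\ln n\Big\rceil,\quad
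T=T_0+\Big\lceil2D_x\sqrt{\frac{J+2}{\tau\varepsilon}}\Big\rceil,
\]
and $\tau_s=\tau(1-q/2)^{\max\{T_0+1-s,0\}}$. Then $\tau_1\le\tau/n\le1/M$, so $2\tau_1\|H\|\le1$. Also $\alpha_T\ge\tau(T-T_0)^2/4$. Put $x=x^*$ in \eqref{main} and take the supremum over $v$:
\[
F(\tilde x_T)-F(x^*)\le\frac{2(J+2)D_x^2}{\tau(T-T_0)^2}+\frac{\tau\chi D_v^2}{2n^2}\le\varepsilon .
\]

(b) Since $\nabla f(x^*)=-B^Tv^*$, we have $R(x_0,v_0)=R_1+R_2$, where $R_1=D_f(x_0,x^*)$ and $R_2=g^*(v_0)-g^*(v^*)-\ip{Bx^*}{v_0-v^*}$. By \eqref{const}, Assumption \ref{as:f} and strong convexity,
\[
R(\tilde x_T,\tilde v_T)\le\frac1{T^2}\Big(\frac8q+\frac{4(J+1)}{\tau\mu}\Big)R_1+\frac{\tau\chi}{n^2\mu_{g^*}}R_2 .
\]
Take $\tau_s=\tau=\min\{n/M,\,n^2\mu_{g^*}/(2\chi)\}$ and the least $T$ with $T^2\ge16/q+8(J+1)/(\tau\mu)$.

If $BB^T=I$, then $\chi=0$. The dual term of \eqref{main} is then absent, and we take $\tau=n/M$ in both parts.
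\end{proof}

The next lemma turns the basic inequality of the proximal gradient method into regularity in time.

\begin{lemma}\label{lem:reg}
Let the order be $(\delta,M)$-balanced with $\delta J\le\frac18$, and let $\gamma\le1/M$. Suppose that a path $u$ and numbers $\beta_k\ge0$ satisfy
\[
\|u_k-u_i\|^2\le2\gamma\sum_{l=i+1}^k\big(\beta_i+\beta_l+\|u_i\|_{H_l}^2\big)\qquad(1\le i<k\le n).
\]
Then, with $S=\sum_k\|u_k\|_H^2$,
\[
\Err(u)\le9\delta J\Big(S+\sum_k\beta_k+\gamma^{-1}\|\bar u\|^2\Big).
\]
\end{lemma}
\begin{proof}
Fix $1\le j\le J$ and let $V_j=\sum_{|W|=2^j}\Var_W(u)$. Since $\Var_W(u)=|W|^{-2}\sum_{i<k}\|u_k-u_i\|^2$, with $i,k\in W$, the hypothesis gives
\[
V_j\le4\gamma\sum_k\beta_k+2\gamma\sum_{|W|=2^j}\frac1{|W|}\sum_{i,l\in W}\|u_i\|_{H_l}^2 .
\]
The last sum over $W$ equals
\[
\sum_l\|(E_ju)_l\|_{H_l}^2+\sum_{|W|=2^j}\frac1{|W|}\sum_{i,l\in W}\|u_i-u_W\|_{H_l}^2 .
\]
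Apply \eqref{bal} and Lemma \ref{lem:path}(a) to the first term, and Lemma \ref{lem:path}(d) to the second. The total is at most $(1+\delta)S+\delta M(\|u\|_*^2+V_j)$. Hence
\[
V_j\le4\gamma\Big(S+\sum_k\beta_k\Big)+4\delta\|u\|_*^2 .
\]
Sum over $j$ and use $4\delta J\le\frac12$ to get $\|u\|_*^2\le2\|\bar u\|^2+8\gamma J(S+\sum_k\beta_k)$. Insert this in \eqref{bal}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:2}:}
\begin{proof}
In both parts, $u_k$ is a translate of $x_k$ and is obtained from $u_{k-1}$ by a proximal gradient step on a convex function $Q_k$. Since $\gamma\|H_k\|\le1$, the standard inequality for such a step gives
\begin{equation}\label{pg}
\|u_k-w\|^2\le\|u_i-w\|^2+2\gamma\sum_{l=i+1}^k\big(Q_l(w)-Q_l(u_l)\big)
\end{equation}
for $0\le i<k\le n$ and all $w$. Write $\Err=\Err(u)$ and $S=\sum_k\|u_k\|_H^2$. Note that $9\delta J<1/51$.

(a) Put $u_k=x_k-x_0$ and
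\[
\phi(w)=\psi(x_0+w)-\psi(x_0)+\ip{\nabla f(x_0)}{w},\qquad Q_k(w)=\phi(w)+\tfrac12\|w\|_{H_k}^2 .
\]
Then $F(x_0+w)-F(x_0)=\phi(w)+\frac12\|w\|_H^2$. Let $\Gamma=n(F(x_0)-F_{\gamma n}(x_0))\ge0$. Take $i=0$ and $k=n$ in \eqref{pg} and minimize over $w$:
\begin{equation}\label{dec}
\sum_kQ_k(u_k)\le-\Gamma .
\end{equation}
By convexity, $n(F(\bar x)-F(x_0))\le-\Gamma+\frac12\Err$. So it suffices to prove $\Err\le\Gamma$.

Let $\Sigma=\sum_k\max\{-\phi(u_k),0\}$ and $U=(\gamma n)^{-1}\sum_k\|u_k\|^2$. Taking $i=0$ and $w=0$ in \eqref{pg} gives $\|u_k\|^2\le2\gamma\Sigma$, so $\gamma^{-1}\|\bar u\|^2\le U\le2\Sigma$. From \eqref{dec}, $\sum_k|\phi(u_k)|\le2\Sigma$ and $\sum_k\|u_k\|_{H_k}^2\le2\Sigma$. In particular $S\le2\Sigma+\Err$.

By convexity, $\phi(0)=0$ and the definition of $\Gamma$,
\[
\phi(w)\ge4\phi(w/4)\ge-\frac{4\Gamma}n-\frac18\Big(\|w\|_H^2+\frac{\|w\|^2}{\gamma n}\Big).
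\]
Hence $\Sigma\le4\Gamma+(S+U)/8$, which gives $\Sigma\le8\Gamma+\Err/4$.

Taking $w=u_i$ in \eqref{pg} shows that Lemma \ref{lem:reg} applies with $\beta_k=|\phi(u_k)|$. So
\[
51\,\Err\le6\Sigma+\Err\le48\Gamma+\tfrac52\Err,
\]
and $\Err\le\Gamma$ follows.

For the second claim, let $x^*$ be the minimizer nearest to $x_0$. Test $F_{\gamma n}(x_0)$ with $x_0+t(x^*-x_0)$, where $t=\min\{1,\gamma n\mu/2\}$. This gives $F_{\gamma n}(x_0)-\min F\le(1-t/2)(F(x_0)-\min F)$.

(b) Let $\hat x$ attain $F_{\gamma n}(x_0)$ and let $\Gamma=nF_{\gamma n}(x_0)$. Put $u_k=x_k-\hat x$ and $Q_k(w)=(f_k+\psi)(\hat x+w)\ge0$. Taking $i=0$ and $w=0$ in \eqref{pg} gives $\|u_k\|^2\le2\gamma\Gamma$ and $\sum_kQ_k(u_k)\le\Gamma$. Hence
\[
\sum_k\|u_k\|_{H_k}^2\le4\sum_k\big(f_k(x_k)+f_k(\hat x)\big)\le8\Gamma .
\]
We have $f_l(x_i)\le2f_l(\hat x)+\|u_i\|_{H_l}^2$. So \eqref{pg} with $w=u_i$ shows that Lemma \ref{lem:reg} applies with $\beta_k=\psi(x_k)+2f_k(\hat x)$, and $\sum_k\beta_k\le3\Gamma$. Thus $S\le8\Gamma+(S+5\Gamma)/51$, which gives $S\le9\Gamma$. Finally,
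\[
nF(\bar x)\le\sum_kF(x_k)\le\sum_k\beta_k+S\le12\Gamma .\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:ct}:}
\begin{proof}
We use the Sobolev estimates for the Radon transform \cite[Section II.5]{Natterer}. For $x\in L^2$ supported in the unit disc,
\[
\|\mathcal Rx\|_{L^2(S^1\times\R)}\asymp\|x\|_{H^{-1/2}(\R^2)},\qquad \|\mathcal Rx\|_{H^{1/2}(S^1\times\R)}\lesssim\|x\|_{L^2},
\]
where the $H^{1/2}$ norm involves both variables. The map $(\theta,t)\mapsto(\varphi,p)$ is a diffeomorphism near the lines that meet the disc, and $w$ is smooth and positive. Hence
\begin{equation}\label{sob}
\int\|\A_\theta x\|^2d\theta\asymp\|x\|_{H^{-1/2}}^2,\qquad\int\|\Lambda^{1/2}\A_\theta x\|^2d\theta\lesssim\|x\|^2 .
\end{equation}

Each point $z$ near the disc lies on exactly one ray $t=t(z,\theta)$ of the view $\theta$. Cartesian coordinates, or polar coordinates about the source, give
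\[
\ip{\A_\theta x}{y}=\int x(z)\,m(z,\theta)\,y(t(z,\theta))\,dz
\]
with $t$ and $m$ smooth and $m>0$. The operators $\A_\theta$ are uniformly bounded on $L^2$, and $\A_\theta x$ is continuous in $\theta$ for smooth $x$. It is therefore continuous for all $x$. Differentiating in $\theta$,
\begin{equation}\label{transport}
\partial_\theta\A_\theta x=\A_\theta\big(x\,\partial_\theta\log m\big)-\partial_t\A_\theta\big(x\,\partial_\theta t\big).
\end{equation}

Let $\phi(z,\theta)$ be either of the two smooth multipliers in \eqref{transport}. Cut it off outside a neighborhood of the disc and expand it as $\sum_{l\in\mathbb Z^2}\phi_l(\theta)e^{\mathrm il\cdot z}$. The numbers $\sup_\theta|\phi_l(\theta)|$ decay faster than any power of $|l|$. Multiplication by $e^{\mathrm il\cdot z}$ preserves the support and the $L^2$ norm, and has norm $\mathcal O((1+|l|)^{1/2})$ on $H^{-1/2}$. Applying \eqref{sob} term by term gives
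\[
\int\|\A_\theta(\phi x)\|^2d\theta\lesssim\int\|\A_\theta x\|^2d\theta,\qquad
\int\|\Lambda^{1/2}\A_\theta(\phi x)\|^2d\theta\lesssim\|x\|^2 .
\]
Since $\|\Lambda^{-1}\partial_t\|\le1$, these bounds and \eqref{transport} prove \eqref{A1} and \eqref{A2} on all of $L^2$ of the disc. The bound $\|y-Py\|\le h\|\Lambda y\|$ is Poincar\'e's inequality on each bin.

In the Herman--Meyer order, on a window of length $2^j$ the number $\mathrm{rev}(k-1)$ runs through one residue class modulo $2^{J-j}$. The views of the window are then $2^jb$ equispaced points, so $\Delta\le1/b$.

In the golden-angle order, the number of any $m$ consecutive views that lie in an arc $I$ is $m|I|+\mathcal O(\log2m)$ \cite[Chapter 2, Theorem 3.4]{KN}. So $\Delta=\mathcal O(\log(nb)/b)=\mathcal O(\log n)$.

Theorem \ref{thm:disc} now gives the two values of $M$. The remaining claims follow from Corollary \ref{cor}(a) with $q=1$ and from Theorem \ref{thm:2}.
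\end{proof}

\end{document}
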